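# Greedy-Type Approximation in Banach Spaces: A Convergence Criterion and Exact Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov proved that the Approximate Weak Chebyshev Greedy Algorithm (AWCGA), with a constant weakness parameter and errors tending to zero, converges in every uniformly smooth Banach space. We find all real Banach spaces in which this statement is true: they are those whose dual norm is locally uniformly rotund. In every other space the algorithm diverges for some dictionary and element, even with exact norming functionals and exact greedy selection, as soon as a positive error in best approximation is allowed at each step. Under the same allowance, a weakness sequence tending to zero can guarantee convergence only in a superreflexive space.

We also make Temlyakov's estimate for $m$-term approximation in the uniform norm two-sided. For every real uniformly bounded orthonormal system with de la Vallée Poussin operators, we find the order of best $m$-term approximation in $L_p$ of the absolutely convex hull of its first $N$ elements, uniformly in $2\le p\le\infty$ and $m\le N/2$.

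*AMS classification:* 41A65, 41A46, 46B20.

*Key words and phrases:* Greedy algorithms, Local uniform rotundity, Superreflexivity, $m$-Term approximation, Riesz products.

## 1. Introduction

The aim of this paper is to strengthen the two theorems stated in the Introduction of Temlyakov's paper [16]. The first concerns the convergence of a greedy algorithm whose steps are performed inexactly. In Sections 2 and 3 we replace its hypothesis on the space by a necessary and sufficient condition. The second is an upper estimate for $m$-term approximation in the uniform norm. In Section 4 we obtain the exact order for every real system covered by that estimate.

Let $X$ be a real Banach space. As in [16], a *dictionary* is a symmetric subset $\mathcal D$ of the unit ball whose span is dense in $X$. A *norming functional* of $f\ne0$ is an $F\in X^*$ with $\|F\|=1$ and $F(f)=\|f\|$. The following algorithm from [16] depends on sequences $\tau=\{t_m\}_{m\ge1}$, $\delta=\{\delta_m\}_{m\ge0}$, $\eta=\{\eta_m\}_{m\ge1}$ with terms in $[0,1]$.

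**Approximate Weak Chebyshev Greedy Algorithm (AWCGA).** Start from $f_0:=f$. Step $m\ge1$ has three parts.

(1) Take $F_{m-1}\in X^*$ and $\varphi_m\in\mathcal D$ such that
$$\|F_{m-1}\|\le1,\qquad F_{m-1}(f_{m-1})\ge(1-\delta_{m-1})\|f_{m-1}\|,$$
$$F_{m-1}(\varphi_m)\ge t_m\sup_{g\in\mathcal D}F_{m-1}(g).$$

(2) Put $\Phi_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$ and $E_m:=\operatorname{dist}(f,\Phi_m)$. Take $G_m\in\Phi_m$ with
$$\|f-G_m\|\le(1+\eta_m)E_m.$$

(3) Put $f_m:=f-G_m$.

An infinite sequence of admissible choices is a *realization*. We say that the AWCGA *converges in $X$* if $\|f_m\|\to0$ for every dictionary, every $f\in X$, and every realization. The case $\delta=\eta=0$ is the Weak Chebyshev Greedy Algorithm (WCGA) of [15].

Theorem 1.1 of [16] states that the AWCGA converges in $X$ if $X$ is uniformly smooth, $t_m=t>0$, and $\delta,\eta\in c_0$. Dereventsov [5], [6] showed that the errors need only be controlled along a subsequence. He also found necessary and sufficient conditions on the parameters for convergence in the whole class of spaces whose modulus of smoothness has a given power type. A wider family of approximate algorithms is treated in [7]. These convergence results all assume uniform smoothness.

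More is known for the exact algorithm. Dilworth, Kutzarova, and Temlyakov [10] proved that the WCGA with $t_m=t>0$ converges in reflexive spaces with the Kadec–Klee property and a Fréchet differentiable norm. Smoothness alone is not sufficient [6].

The space $X^*$ is called *locally uniformly rotund* (LUR) if
$$\|F\|=1,\quad\|F_k\|\le1,\quad\|F+F_k\|\to2\qquad\text{imply}\qquad\|F-F_k\|\to0.$$
A space is *superreflexive* if it has an equivalent uniformly smooth norm. Our main result combines Theorems 2.1, 3.1, and 3.2 below.

**Theorem 1.1.** *Let $X$ be a real Banach space. Let $\delta,\eta\in c_0$, and let $\eta_m>0$ for all $m$.*

(i) *If $\tau\notin c_0$, then the AWCGA converges in $X$ if and only if $X^*$ is LUR.*

(ii) *If $\tau\in c_0$ and the AWCGA converges in $X$, then $X^*$ is LUR and $X$ is superreflexive.*

The sufficiency in (i) does not use the positivity of $\eta$. It contains [16, Theorem 1.1], because the dual of a uniformly smooth space is uniformly convex. It also covers some nonreflexive spaces (Corollary 2.1).

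For each nonsuperreflexive space and such $\delta,\eta$, Theorem 1.1 decides convergence for every $\tau$. We do not obtain a criterion when $X$ is superreflexive and $\tau\in c_0$. Example 2.1 shows that outside the uniformly smooth class the approximate algorithm can fail where the exact one converges.

We turn to $m$-term approximation. Let $\mathcal U=\{u_j\}_{j\ge1}$ be a real uniformly bounded orthonormal system on a bounded domain with normalized measure. Put $\mathcal U(N):=\operatorname{span}\{u_1,\dots,u_N\}$ and
$$\Big\|\sum_jc_ju_j\Big\|_A:=\sum_j|c_j|,\qquad A_1(N):=\{f\in\mathcal U(N):\|f\|_A\le1\}.$$
Let $\sigma_m(f,\mathcal U)_p$ be the $L_p$ distance from $f$ to the set of linear combinations of at most $m$ elements of $\mathcal U$. For a class of functions we take the supremum over its members.

Theorem 1.2 of [16] assumes property (VP), the existence of de la Vallée Poussin operators (see Section 4). It gives, by a constructive method,
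$$\sigma_m(A_1(N),\mathcal U)_\infty\le Cm^{-1/2}(\ln(1+N/m))^{1/2}.\tag{1.1}$$
For the trigonometric system, (1.1) goes back to DeVore and Temlyakov [9]. The usual lower estimate comes from $L_2$ and has no logarithm; see, for example, [14]. For that system one can also apply Alon's rank estimate [1] to the Fejér kernel, but this gains an unbounded factor only if $N$ grows faster than every power of $m$. We prove that no system with property (VP) allows a smaller order in (1.1), apart from the trivial bound by a constant.

**Theorem 1.2.** *Let $\mathcal U$ be as above and have property* (VP). *Then for $2\le p\le\infty$ and $1\le m\le N/2$,*
$$\sigma_m(A_1(N),\mathcal U)_p\asymp\min\Big\{1,\ \frac pm,\ \frac{\ln(1+N/m)}m\Big\}^{1/2},\tag{1.2}$$
*with constants depending only on $\mathcal U$.*

The upper estimates in (1.2) follow from [16]. Our contribution is the lower estimate, whose proof uses no group structure.

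## 2. Convergence of the AWCGA

The convergence proofs in [16], [5], [6] use the modulus of smoothness to estimate how much each step reduces the error. We instead compare the functionals $F_m$ with one functional that annihilates all the selected elements.

**Theorem 2.1.** *Let $X^*$ be LUR. Suppose that there are indices $m_1<m_2<\cdots$ with*
$$\inf_kt_{m_k+1}>0,\qquad\delta_{m_k}+\eta_{m_k}\to0.$$
*Then the AWCGA converges in $X$.*

**Corollary 2.1.** *Let $X$ be separable, $\tau\notin c_0$, $\delta,\eta\in c_0$, and $\eta_m>0$ for all $m$. The AWCGA converges in some equivalent norm on $X$ if and only if $X^*$ is separable.*

The corollary follows from Theorem 1.1(i) and a classical renorming theorem: a separable space has an equivalent norm with LUR dual norm exactly when its dual is separable [8, Chapter II]. In particular, it applies to $X=c_0$.

**Proof of Theorem 2.1.** The numbers $E_m$ decrease to $\alpha:=\operatorname{dist}(f,\bigcup_m\Phi_m)$. Since $\|f_m\|\le2E_m$, it suffices to prove that $\alpha=0$.

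Suppose that $\alpha>0$. The Hahn–Banach theorem gives a functional $F$ of norm one that vanishes on every $\Phi_m$ and satisfies $F(f)=\alpha$. Then $F(f_m)=\alpha$ for all $m$, so
$$\|F+F_m\|\ge\frac{(F+F_m)(f_m)}{\|f_m\|}\ge\frac{\alpha}{(1+\eta_m)E_m}+1-\delta_m.$$
The right side tends to $2$ along $\{m_k\}$. Hence $\|F-F_{m_k}\|\to0$.

The number $s:=\sup_{g\in\mathcal D}F(g)$ is positive, because $\mathcal D$ is symmetric and has dense span. Since $F(\varphi_{m+1})=0$, the selection rule gives
$$t_{m+1}\big(s-\|F-F_m\|\big)\le F_m(\varphi_{m+1})\le\|F-F_m\|.\tag{2.1}$$
This is impossible for $m=m_k$ with $k$ large. ■

**Example 2.1.** For $y=(y_0,y')\in\ell_2$, where $y'=(y_1,y_2,\dots)$, set
$$|y|^2:=(|y_0|+\|y'\|_2)^2+\sum_{k\ge1}2^{-k}y_k^2.$$
Let $X$ be the reflexive space with $X^*=(\ell_2,|\cdot|)$. The coordinate vectors satisfy $|e_0|=1$, $|e_k|\to1$, and $|e_0\pm e_k|\to2$. Thus $X^*$ is not LUR, and by Theorem 3.1 below the AWCGA fails to converge in $X$ for every positive sequence $\eta$.

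However, the WCGA with $t_m=t>0$ converges in $X$ (compare [10]). Indeed, $|\cdot|^2$ is strictly convex, so $X$ is smooth. Therefore $F_m$ vanishes on $\Phi_m$ and $F_m(f)=E_m$. If $E_m\to\alpha>0$, take a weak limit $F$ of a subsequence of $\{F_m\}$. It vanishes on all $\Phi_m$ and satisfies $F(f)=\alpha$, so it has norm one.

The coordinate $y_0$ and the last sum in $|y|^2$ are weakly sequentially continuous. Thus weak convergence on the unit sphere forces convergence of $\|y'\|_2$ to its value at the limit, and hence convergence in norm. So the subsequence converges to $F$ in norm, contradicting (2.1).

## 3. Divergence of the AWCGA

This section contains the two necessity statements of Theorem 1.1. Both constructions use exact norming functionals, so $\delta$ is arbitrary.

**Theorem 3.1.** *Suppose that $X^*$ is not LUR and that $\eta_m>0$ for all $m$. Then, for all $\tau$ and $\delta$, the AWCGA does not converge in $X$.*

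**Theorem 3.2.** *Suppose that $X$ is not superreflexive, $\tau\in c_0$, and $\eta_m>0$ for all $m$. Then, for every $\delta$, the AWCGA does not converge in $X$.*

Dereventsov's examples in $\ell_q$ (see [6]) exploit the fact that errors let the algorithm select an element repeatedly. We combine this idea with the following observation. If a repeated element is perturbed, however slightly, the direction of the perturbation enters $\Phi_m$. In this way we can move the residual to prescribed points.

We use the Bishop–Phelps–Bollobás theorem [3] in the following form. Let $0<\varepsilon\le1/2$, $\|z_0\|=\|Q\|=1$, and $Q(z_0)>1-\varepsilon^2/4$. Then there is a unit vector $z$ with a norming functional $H$ such that $\|z-z_0\|<\varepsilon$ and $\|H-Q\|<\varepsilon$.

**Lemma 3.1.** *Let $P,Q\in X^*$ have norm one, and suppose that*
$$\|P-Q\|\ge a>0,\qquad\|P+Q\|>2-\varepsilon^2/4,\qquad0<\varepsilon\le a/10.$$
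*Then there are $y,\psi\in X$ and a norming functional $H$ of $y$ such that*
$$P(y)=1,\qquad\|y\|\le1+4\varepsilon,\qquad\|H-Q\|<\varepsilon,$$
$$P(\psi)=0,\qquad\|\psi\|<1,\qquad H(\psi)\ge a/6.$$

**Proof.** Note that $\varepsilon\le1/5$. Take a unit vector $z_0$ with $(P+Q)(z_0)>2-\varepsilon^2/4$. Both $P(z_0)$ and $Q(z_0)$ exceed $1-\varepsilon^2/4$. Let $z,H$ be given by the theorem just quoted. Then $P(z)\ge1-2\varepsilon$, and $y:=z/P(z)$ satisfies $1\le H(y)=\|y\|\le1+4\varepsilon$.

Since $\|H-P\|>a-\varepsilon$, there is a unit vector $x$ with $(H-P)(x)\ge a-\varepsilon$. Put $\psi:=(x-P(x)y)/3$. Then $P(\psi)=0$, $\|\psi\|<1$, and
$$3H(\psi)=(H-P)(x)-P(x)(H(y)-1)\ge a-5\varepsilon\ge a/2.\qquad■$$

Both counterexamples follow one scheme. Suppose that we have nonzero vectors $y_k$, their norming functionals $H_k$, and vectors $\psi_k$ with $H_k(\psi_k)>0$, $k\ge1$. Define
$$L_k:=\operatorname{span}\{\psi_1,\dots,\psi_k,\ y_2-y_1,\dots,y_k-y_{k-1}\}.\tag{3.1}$$
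Given numbers $\lambda_k>0$, put
$$v_k:=y_{k+1}-y_k-\frac{H_k(y_{k+1}-y_k)}{H_k(\psi_k)}\psi_k,\qquad\psi_k':=\psi_k+\lambda_kv_k.\tag{3.2}$$
Then
$$H_k(\psi_k')=H_k(\psi_k),\qquad\operatorname{span}\{\psi_k,\psi_k'\}=\operatorname{span}\{\psi_k,y_{k+1}-y_k\}.\tag{3.3}$$

**Lemma 3.2.** *Let $n_0=0$ and let $n_k\ge n_{k-1}+2$ be integers. Suppose that a dictionary $\mathcal D$ contains all $\psi_k,\psi_k'$, and that for every $k$,*
$$H_k(\psi_k)\ge t_m\sup_{g\in\mathcal D}H_k(g),\qquad n_{k-1}<m\le n_k,\tag{3.4}$$
$$\|y_k\|\le(1+\eta_m)\operatorname{dist}(y_1,L_k),\qquad1\le m<n_k.\tag{3.5}$$
*Then the AWCGA for $f=y_1$ has a realization with $f_m=y_k$ for $n_{k-1}\le m<n_k$.*

**Proof.** For $n_{k-1}\le m<n_k$ take $F_m:=H_k$ and $G_m:=y_1-y_k$. Select $\varphi_m:=\psi_k$ for $n_{k-1}<m<n_k$, and $\varphi_{n_k}:=\psi_k'$. Part (1) of the algorithm holds by (3.3) and (3.4).

Let $m\ge1$ and $n_{k-1}\le m<n_k$. By (3.3) we have $G_m\in\Phi_m\subset L_k$. Thus $E_m\ge\operatorname{dist}(y_1,L_k)$, and part (2) follows from (3.5). ■

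The next lemma allows us to satisfy (3.4) even when $t_m=1$.

**Lemma 3.3.** *Let $Z$ be a separable Banach space, and let $h_k\in Z^*$ satisfy $\|h_k\|\le1$ and $\inf_k\|h_k\|>0$. After passing to a subsequence, one can find $\psi_k\in Z$ and $r_k>0$ such that $\|\psi_k\|<1$, $\inf_kh_k(\psi_k)>0$, and*
$$|h_j(\psi_k+v)|\le h_j(\psi_j)\tag{3.6}$$
*for all $j,k$ and all $v\in\ker h_k$ with $\|v\|\le r_k$.*

**Proof.** It suffices to find a bounded sequence $\{\psi_k\}$, since we can then multiply it by a common factor. We may assume that $h_k\to h$ in the weak-star topology.

*Case 1: $h=0$.* Take $c>0$ and unit vectors $z_k$ with $h_k(z_k)\ge c$. By a diagonal argument we may assume that $\lim_kh_j(z_k)$ exists for each $j$. We choose indices $i_1<l_1<i_2<l_2<\cdots$ inductively and put $\psi_k:=z_{l_k}-z_{i_k}$.

First take $i_k$ so large that $|h_{l_j}(z_l-z_{i_k})|\le c/4$ for all $j<k$ and $l>i_k$. Then take $l_k$ so large that $|h_{l_k}(z_{i_k})|\le c/2$ and $|h_{l_k}(\psi_j)|\le c/4$ for $j<k$. We obtain
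$$h_{l_k}(\psi_k)\ge c/2,\qquad|h_{l_j}(\psi_k)|\le c/4\quad(j\ne k).$$
Thus the subsequence $\{h_{l_k}\}$ satisfies (3.6) with $r_k=c/4$.

*Case 2: $h\ne0$.* Fix $\psi$ with $h(\psi)=1$. The conclusion is unaffected if the $h_k$ are multiplied by positive factors tending to one. We may therefore assume that $h_k(\psi)=1$ and $\|h_k\|\le2$. If $h_k=h$ infinitely often, take that subsequence and $\psi_k:=\psi$.

Otherwise, we may assume that $h_k\ne h$ for all $k$. Then $h_k$ is not a multiple of $h$, so there is $z_k\in\ker h$ with $h_k(z_k)=2$. Passing to a subsequence, we arrange that $|h_j(z_k)|\le1/2$ for $j>k$. Choose a decreasing sequence $\gamma_k\in(0,1/2)$ with $4\gamma_k\|z_k-\psi\|\le\gamma_{k-1}$, where $\gamma_0:=1$. Put
$$\psi_k:=\psi+\gamma_k(z_k-\psi).$$
This sequence is bounded, $h_k(\psi_k)=1+\gamma_k$, and
$$|h_j(\psi_k)|\le1-\gamma_k/2\quad(j>k),\qquad|h_j(\psi_k)|\le1+\gamma_j/2\quad(j<k).$$
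Hence (3.6) holds with $r_k=\gamma_k/4$. ■

**Proof of Theorem 3.1.** There are $a>0$ and functionals $P,Q_k$ of norm one with $\|P-Q_k\|\ge a$ and $\|P+Q_k\|\to2$. After discarding finitely many indices, Lemma 3.1 gives vectors $y_k$, their norming functionals $H_k$, and $x_k\in\ker P$ such that
$$P(y_k)=1,\qquad\|y_k\|\to1,\qquad\|x_k\|<1,\qquad H_k(x_k)\ge a/6.$$
Let $Z\subset\ker P$ be the closed span of all $x_k$ and $y_k-y_1$. Apply Lemma 3.3 to $h_k:=H_k|_Z$. Its conclusion is inherited by subsequences, so we may also assume that $\|y_k\|\le1+\eta_m$ for $1\le m<2k$.

The vectors $v_k$ in (3.2) belong to $\ker h_k$. Take $\lambda_k$ so small that $\|\lambda_kv_k\|\le r_k$ and $\|\psi_k'\|<1$. With $r:=\inf_kH_k(\psi_k)\in(0,1)$, define the dictionary
$$\mathcal D:=\{\pm\psi_k,\pm\psi_k':k\ge1\}\cup\{g:\|g\|\le r\}.$$
By (3.6), $\sup_{g\in\mathcal D}H_k(g)=H_k(\psi_k)$. Since $L_k\subset\ker P$, we have $\operatorname{dist}(y_1,L_k)\ge1$. Thus Lemma 3.2 applies with $n_k=2k$. It gives a realization with $\|f_m\|\ge1$ for all $m$. ■

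**Remark 3.1.** If dictionaries are required to consist of unit vectors, take $\mathcal D$ to be the unit sphere and $\psi_k:=x_k$, and normalize the selected elements. The same scheme gives divergence for $t_m=a/6$. Thus, under either convention, the conclusion of [16, Theorem 1.1] holds for all $t\in(0,1]$ exactly when $X^*$ is LUR.

For Theorem 3.2 we need two classical facts (see James [11] and [2, Part 4]). First, if $X$ is not superreflexive, then no closed subspace of finite codimension in $X^*$ is superreflexive. Second, the unit ball of a nonsuperreflexive space contains, for every $M$, points $z_1,\dots,z_M$ with
$$\operatorname{dist}\big(\operatorname{conv}\{z_1,\dots,z_i\},\operatorname{conv}\{z_{i+1},\dots,z_M\}\big)\ge\tfrac12,\qquad1\le i<M.\tag{3.7}$$
The following lemma is a local form of the standard argument with James's finite trees.

**Lemma 3.4.** *Let $Y$ be nonsuperreflexive, let $P_0\in Y$ have norm one, and let $0<\beta\le1/2$ and $\kappa>0$. Then there are unit vectors $P,Q\in Y$ with*
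$$\|P-P_0\|\le\beta,\qquad\|P-Q\|\ge\beta/6,\qquad\|P+Q\|>2-\kappa.$$

**Proof.** Take (3.7) with $M=2^n$. For each dyadic block $I\subset\{1,\dots,2^n\}$ put
$$w_I:=P_0+\frac{\beta}{2|I|}\sum_{i\in I}z_i.$$
The norms of these vectors lie in $[3/4,5/4]$. By convexity, the average of $\|w_I\|^2$ over the blocks of one generation does not decrease when the blocks are halved. One of these $n$ increments is at most $2/n$. Hence the vectors $A_n,B_n$ corresponding to the two halves of some block satisfy
$$\tfrac12\|A_n\|^2+\tfrac12\|B_n\|^2-\tfrac14\|A_n+B_n\|^2\le2/n.$$
The left side is the sum of the nonnegative quantities
$$\tfrac14(\|A_n\|-\|B_n\|)^2\quad\text{and}\quad\tfrac14\big((\|A_n\|+\|B_n\|)^2-\|A_n+B_n\|^2\big),$$
so both tend to zero. Also $\|A_n-B_n\|\ge\beta/4$ by (3.7).

Consequently $P_n:=A_n/\|A_n\|$ and $Q_n:=B_n/\|B_n\|$ satisfy
$$\|P_n+Q_n\|\to2,\qquad\liminf_n\|P_n-Q_n\|\ge\beta/5,\qquad\|P_n-P_0\|\le2\|A_n-P_0\|\le\beta.$$
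It remains to take $n$ large. ■

**Proof of Theorem 3.2.** Put $\beta_k:=2^{-k}$ and $c_k:=\beta_k/36$. Choose $n_0=0$ and integers $n_k\ge n_{k-1}+2$ such that $t_m\le c_{k+1}$ for $m>n_k$, $k\ge1$. Set
$$\varepsilon_k:=\min\{\beta_k/60,\ c_1/2,\ \eta_1/4,\dots,\eta_{n_k}/4\}>0.$$
Let $y_0$ be a unit vector and $L_0:=\{0\}$. We construct $y_k,H_k,\psi_k$ by induction, with $L_k$ given by (3.1) and $d_k:=\operatorname{dist}(y_k,L_k)>0$.

At stage $k$, choose a functional $P_0\in L_{k-1}^\perp$ of norm one with $P_0(y_{k-1})=d_{k-1}$. Apply Lemma 3.4 in $Y=L_{k-1}^\perp$ with $\beta=\beta_k$ and $\kappa=\varepsilon_k^2/4$. We obtain $P,Q\in L_{k-1}^\perp$. Since $P-P_0$ vanishes on $L_{k-1}$,
$$P(y_{k-1})\ge(1-\beta_k)d_{k-1}.$$
Next apply Lemma 3.1 with $a=\beta_k/6$ and $\varepsilon=\varepsilon_k$. Using the resulting $y,\psi,H$, put
$$y_k:=P(y_{k-1})y,\qquad H_k:=H,\qquad\psi_k:=\begin{cases}\psi,&k=1,\\c_1\psi,&k\ge2.\end{cases}$$
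Then $P(y_k)=P(y_{k-1})$ and $P$ vanishes on $L_k$. Therefore
$$d_k\ge P(y_k)\ge(1-\beta_k)d_{k-1},\qquad\|y_k\|\le(1+4\varepsilon_k)d_k.\tag{3.8}$$
This completes the induction. Since $d_k=\operatorname{dist}(y_1,L_k)$ for $k\ge1$, it also proves (3.5).

Choose the $\lambda_k$ so small that $\|\psi_1'\|<1$, $\|\psi_1'-\psi_1\|\le c_1/2$, and $\|\psi_k'\|<c_1$ for $k\ge2$. The dictionary
$$\mathcal D:=\{\pm\psi_1,\pm\psi_1'\}\cup\{g:\|g\|\le c_1\}$$
contains all $\psi_k,\psi_k'$. Since $H_1(\psi_1)\ge c_1$, we have $\sup_{g\in\mathcal D}H_1(g)=H_1(\psi_1)$. This gives (3.4) for $k=1$.

For $k\ge2$, the functional $H_k$ is within $c_1/2$ of a functional vanishing at $\psi_1$. Hence $|H_k(\psi_1)|$ and $|H_k(\psi_1')|$ are at most $c_1$, and $\sup_{g\in\mathcal D}H_k(g)=c_1$. Also $H_k(\psi_k)\ge c_kc_1\ge t_mc_1$ for $m>n_{k-1}$. So (3.4) holds for every $k$.

By Lemma 3.2 and (3.8), there is a realization with
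$$\|f_m\|\ge\prod_{k\ge1}(1-2^{-k})>0\qquad\text{for all }m.\qquad■$$

## 4. Nonlinear m-Term Approximation by Bounded Orthonormal Systems

Let $B\ge1$ be such that $\|u_j\|_\infty\le B$ for all $j$. The condition used in [16] is the following.

**(VP)** There are constants $K_1,K_2$ and linear operators $V_N$, $N\ge1$, of norm at most $K_2$ on every $L_p$, $1\le p\le\infty$, such that $V_Nu_j=\lambda_{N,j}u_j$. Here $\lambda_{N,j}=1$ for $j\le N$ and $\lambda_{N,j}=0$ for $j>K_1N$.

We deduce Theorem 1.2 from a packing estimate that does not require (VP).

**Theorem 4.1.** *There are $c_*>0$ and $\ell_0$, depending only on $B$, with the following property. Let $n,N$ be positive integers with $\ell:=\ln(N/n)\ge\ell_0$, and let $2\le q\le\min\{\ell,n\}$. Then there is a set $\mathcal F\subset\mathcal U(N)$ with $|\mathcal F|\ge e^{c_*n\ell}$ such that, for all distinct $f,\tilde f\in\mathcal F$,*
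$$\|f\|_A\le n,\qquad\|f\|_q\le10B\sqrt{qn},\qquad\|f-\tilde f\|_q\ge\Delta:=\frac{\sqrt{qn}}{192B}.$$

We separate the polynomials by Riesz products. These are a classical tool for lower estimates in the uniform norm; see [13] for related estimates for trigonometric polynomials and [4] for general bounded systems. The comparison of entropy with $m$-term approximation is also a known method [12], [17]. The main point here is Step 2 below. It controls the coefficients of a random Riesz product without any information about products of the $u_j$.

**Lemma 4.1.** *Let $X_0=0,X_1,\dots,X_n$ be a real martingale. Suppose that its increments are bounded in absolute value by $b>0$ and have conditional variances at most $v$. Then*
$$\mathbb E(|X_n|-2b)_+^2\le(nv/b)^2.$$

**Proof.** Let $S$ be the first $i$ with $|X_i|\ge b$, and $S=\infty$ if there is none. Doob's inequality gives $\mathbb P(S\le n)\le nv/b^2$. If $S=\infty$, then $(|X_n|-2b)_+=0$. Otherwise $|X_S|\le2b$. Therefore
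$$\mathbb E(|X_n|-2b)_+^2\le\mathbb E(X_n-X_{\min(S,n)})^2\le nv\,\mathbb P(S\le n).\qquad■$$

**Proof of Theorem 4.1.** Throughout, $\ell_0$ is taken sufficiently large in terms of $B$. Put
$$s:=\frac1{4B}\sqrt{\frac qn},\qquad M:=e^{q/16}\le e^{\ell/16}.$$
A *sample* consists of indices $j_1,\dots,j_n$, uniform on $\{1,\dots,N\}$, and uniform signs $\varepsilon_1,\dots,\varepsilon_n$, all independent. Define
$$f:=\sum_{i=1}^n\varepsilon_iu_{j_i},\qquad R_i:=\prod_{l=1}^i(1+s\varepsilon_lu_{j_l}),\qquad w:=R_n-1,$$
with $R_0=1$. Clearly $\|f\|_A\le n$. Since $sB\le1/4$, all the factors are positive. Any subproduct $R$ of $R_n$ satisfies
$$\mathbb E\int R=1,\qquad\mathbb E\|R-1\|_2^2\le\mathbb E\|R\|_2^2\le(1+s^2B^2)^n\le M.\tag{4.1}$$
For a fixed $h\in L_2$, Bessel's inequality gives
$$\mathbb E\langle h,u_{j_i}\rangle^2\le\|h\|_2^2/N.\tag{4.2}$$
For a fixed bounded $h$, the sequence $\langle R_i-1,h\rangle$ is a martingale with increments $s\varepsilon_i\langle R_{i-1}h,u_{j_i}\rangle$. Thus (4.1) and (4.2) imply
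$$\mathbb E\langle R_n-1,h\rangle^2\le ns^2\|h\|_\infty^2M/N.\tag{4.3}$$
The same bound holds if one factor of $R_n$ is omitted.

**Step 1.** We estimate $\langle w,f\rangle$ from below. Let $1+w^{(i)}$ be the product $R_n$ without its $i$th factor. Then $w^{(i)}$ is independent of $(j_i,\varepsilon_i)$, and
$$\langle w,\varepsilon_iu_{j_i}\rangle=s+\varepsilon_i\langle w^{(i)},u_{j_i}\rangle+s\langle w^{(i)},u_{j_i}^2\rangle.$$
Use (4.1) and (4.2) for the second term, and (4.3), conditionally on $j_i$, for the third. Summing over $i$ gives
$$\frac{\mathbb E|\langle w,f\rangle-sn|}{sn}\le\frac1s\sqrt{\frac MN}+sB^2\sqrt{\frac{nM}N}\le5B\sqrt{\frac{nM}N}\le5Be^{-15\ell/32}.$$
Hence, with probability at least $0.9$,
$$\langle w,f\rangle\ge sn/2.\tag{4.4}$$

**Step 2.** We estimate the coefficients $a_j:=\langle w,u_j\rangle$, $j\le N$. Let $T$ be the first $i\le n$ for which $\|R_i\|_1>10$ or $\|R_i\|_2^2>10M$, and $T=\infty$ if there is none. The sequence $\|R_i\|_1$ is a martingale, and $\|R_i\|_2^2$ is a submartingale. By Doob's inequality and (4.1), $\mathbb P(T<\infty)\le0.2$.

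For fixed $j$, consider the martingale $X_i^j:=\langle R_{\min(i,T)}-1,u_j\rangle$. By the definition of $T$ and (4.2), it satisfies the hypotheses of Lemma 4.1 with
$$b:=10B^2s,\qquad v:=10B^2s^2M/N.$$
It follows that
$$\mathbb E\sum_{j=1}^N(|X_n^j|-2b)_+^2\le\frac{n^2s^2M^2}N\le ns^2e^{-7\ell/8}.$$
When $T=\infty$ we have $X_n^j=a_j$. So, with probability at least $0.7$,
$$T=\infty\qquad\text{and}\qquad\sum_{j=1}^N(|a_j|-2b)_+^2\le10ns^2e^{-7\ell/8}.\tag{4.5}$$
Let $q'=q/(q-1)$. When $T=\infty$, positivity of $R_n$ and Hölder's inequality also give
$$\|w\|_2^2\le11M,\qquad\|w\|_{q'}\le1+\|R_n\|_1^{1-2/q}\|R_n\|_2^{2/q}\le12.\tag{4.6}$$

**Step 3.** Khintchine's inequality gives $\mathbb E\|f\|_q^q\le(B\sqrt{qn})^q$. Thus, with probability at least $0.99$,
$$\|f\|_q\le10B\sqrt{qn}.\tag{4.7}$$
Call a sample *good* if (4.4), (4.5), and (4.7) hold. A sample is good with probability greater than $1/2$.

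**Step 4.** Fix a good sample, with its $f$, $w$, and $a_j$. Write $a_j=a_j'+a_j''$, where $a_j'$ is the point of $[-2b,2b]$ nearest to $a_j$. For a second sample, with polynomial $\tilde f=\sum_i\tilde\varepsilon_iu_{\tilde j_i}$, we have
$$\langle w,\tilde f\rangle=\sum_{i=1}^n\tilde\varepsilon_ia'_{\tilde j_i}+\sum_{j=1}^Na_j''\langle\tilde f,u_j\rangle.\tag{4.8}$$
If the second sample is good, then $\|\tilde f\|_2\le10B\sqrt{\ell n}$. By (4.5) and the Cauchy–Schwarz inequality, the second sum in (4.8) is then at most
$$10^{3/2}B\sqrt\ell\,e^{-7\ell/16}sn\le sn/8.$$

Let $J:=\{j\le N:|a_j|>s/16\}$. By Bessel's inequality and (4.6),
$$\frac{|J|}N\le\frac{256\cdot11M}{s^2N}\le CB^2e^{-15\ell/16}\le e^{-\ell/2}.$$
Put $\theta:=1/(320B^2)$. A union bound over subsets of $\{1,\dots,n\}$ shows that the probability of having $\tilde j_i\in J$ for more than $\theta n$ values of $i$ is at most $2^ne^{-\theta n\ell/2}$. Outside this event, the first sum in (4.8) is at most $sn/16+2b\theta n=sn/8$.

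For a good second sample outside this event, (4.4) and (4.6) therefore give
$$\|f-\tilde f\|_q\ge\frac{\langle w,f-\tilde f\rangle}{12}\ge\frac{sn}{48}=\Delta.$$
We have proved that
$$\mathbb P\big(\text{the second sample is good and }\|f-\tilde f\|_q<\Delta\big)\le2^ne^{-\theta n\ell/2}.\tag{4.9}$$

Among the polynomials arising from good samples, take a maximal set $\mathcal F$ with mutual distances at least $\Delta$. Every such polynomial is at distance less than $\Delta$ from a member of $\mathcal F$. By Step 3 and (4.9),
$$\tfrac12\le|\mathcal F|\,2^ne^{-\theta n\ell/2}.$$
For large $\ell_0$ this proves the theorem with $c_*=\theta/4$. ■

**Proof of Theorem 1.2.** We first collect the upper estimates. Approximation by zero gives the bound $B$. The logarithmic bound is (1.1). For $p<\infty$, the modulus of smoothness of $L_p$ is at most $(p-1)u^2/2$. By [16, Theorem 2.3 and Remark 2.2], the WCGA in $\mathcal U(N)\subset L_p$ with dictionary $\{\pm u_j/B\}_{j\le N}$ then gives the bound $CB\sqrt{p/m}$.

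For the lower estimate, put
$$C_0:=\lceil2/c_*\rceil,\qquad n:=C_0m,\qquad\ell:=\ln(N/n).$$
Let $\ell_1\ge\max\{\ell_0,2,\ln(2C_0)\}$ be a large constant depending only on $B$ and $K_1$.

Suppose first that $\ell<\ell_1$. Then $N/m$ is bounded, so a lower estimate of order $m^{-1/2}$ suffices. The function $f=(2m)^{-1}\sum_{j\le2m}u_j$ belongs to $A_1(N)$, and orthogonality gives
$$\sigma_m(f,\mathcal U)_p\ge\sigma_m(f,\mathcal U)_2=\tfrac12m^{-1/2}.$$

Now let $\ell\ge\ell_1$. Take $q:=\min\{p,\ell,n\}$ and the set $\mathcal F$ from Theorem 4.1. Suppose that
$$\sigma_m(f,\mathcal U)_q<\Delta/(4K_2)\qquad\text{for all }f\in\mathcal F.\tag{4.10}$$
The operator $V_N$ fixes $f$ and does not increase the number of terms of a polynomial. Applying it to the approximants, we obtain polynomials $g_f\in\mathcal U(\lfloor K_1N\rfloor)$ with at most $m$ terms and $\|f-g_f\|_q<\Delta/4$. Their mutual distances exceed $\Delta/2$, and their norms are at most $(1920B^2+1/4)\Delta$.

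These polynomials lie in a union of at most $(eK_1N/m)^m$ subspaces of dimension $m$. By comparison of volumes, each subspace contains at most $(7680B^2+2)^m$ of them. Hence, with $C_1:=eK_1(7680B^2+2)$,
$$2m\ell\le c_*n\ell\le\ln|\mathcal F|\le m\ln(C_1N/m)=m\big(\ell+\ln(C_0C_1)\big).$$
This is impossible if $\ell_1>\ln(C_0C_1)$.

Thus (4.10) fails for some $f\in\mathcal F$. Since $f/n\in A_1(N)$ and $p\ge q$,
$$\sigma_m(A_1(N),\mathcal U)_p\ge\frac{\Delta}{4K_2n}=\frac1{768BK_2}\min\Big\{1,\frac pn,\frac\ell n\Big\}^{1/2}.$$
Finally, $n=C_0m$ and $\ln(1+N/m)\le\ell+\ln(2C_0)\le2\ell$. This proves (1.2). ■

**Remark 4.1.** In the lower estimate, (VP) served only to move the approximants into $\mathcal U(\lfloor K_1N\rfloor)$. If they are required to belong to $\mathcal U(N)$, the lower estimate in (1.2) holds for every real uniformly bounded orthonormal system, with a constant depending only on $B$.
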